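# The Regret–Communication Trade-off of Distributed Contextual Bandits with Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits $N$ clients must exchange to solve a contextual bandit together over $T$ rounds, when the reward function lies in a Matérn RKHS of smoothness $\nu$ on $[0,1]^d$. Li et al. (2022) obtained regret $O(\gamma_{NT}\sqrt{NT})$ with $O(N^2\gamma_{NT}^3)$ scalars, where $\gamma_{NT}$ is the maximum information gain. For arbitrary candidate sets fixed in advance, we find the minimax regret for every $N$, $T$, $\nu$ and bit budget, up to logarithmic factors. The centralized rate $\tilde O(\sqrt{NT\gamma_{NT}})$ is attainable with fewer than $N\gamma_{NT}$ bits, by a factor polynomial in $N$. If $\nu\le d/2$, then $\tilde O(N^{1+2\nu/d})$ bits suffice, so the horizon enters only through logarithms. If the candidate sets can react to the clients' actions, we show that $\tilde O(N\gamma_{NT})$ bits suffice and that this order is needed for long horizons.

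## 1 Introduction

In recommendation and similar applications, many clients face the same reward function but choose from different, changing sets of arms. Pooling their observations lowers regret, and it costs bandwidth. Distributed bandit learning asks how much of the benefit survives under a given communication budget.

Li et al. (2022) studied this question for rewards in a reproducing kernel Hilbert space (RKHS). Their main theorem gives regret $O(\gamma_{NT}\sqrt{NT})$ with $O(N^2\gamma_{NT}^3)$ transmitted scalars. This is strong when $\gamma_{NT}$ is polylogarithmic, but much weaker for kernels of finite smoothness. For the Matérn kernel, put
$$a=2\nu/d,\qquad g=(NT)^{1/(1+a)}.$$
Then $\gamma_{NT}$ has order $g$ up to logarithms (Vakili et al., 2021). Their regret bound is sublinear in $T$ only if $a>1$, and their communication bound only if $a>2$.

In this paper we improve both bounds for all Matérn kernels and prove matching lower bounds. With $b\ge1$ bits per client and candidate sets fixed in advance, the minimax regret is $\tilde\Theta(NT\epsilon_b)$, where
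$$\epsilon_b^2=\max\Big\{g^{-a},\ \min\big\{(uT^a)^{-1/(1+a)},\ (ub^a)^{-1}\big\}\Big\},\qquad u=\min\{b,N\}.\tag{1}$$
The table shows the resulting cost of optimal regret, without logarithms.

| | Candidate sets | Regret | Total communication |
|---|---|---|---|
| Li et al. (2022, 2023) | time-varying | $g\sqrt{NT}$ | $N^2g^3$ scalars |
| Pavlovic et al. (2024) | fixed and common | $\sqrt{gNT}$ | $Ng$ scalars |
| Corollary 8, $\nu\le d/2$ | oblivious | $\sqrt{gNT}$ | $N\min\{N^a,\ g^{a/(1+a)}\}$ bits, tight |
| Corollary 8, $\nu>d/2$ | oblivious | $\sqrt{gNT}$ | $N\max\{gN^{-1/a},\ g^{a/(1+a)}\}$ bits, tight |
| Proposition 4, Theorem 9 | adaptive | $\sqrt{gNT}$ | $Ng$ bits, tight if $g\le T$ |

The saving below $Ng$ comes from a gap between two counts. About $g$ regions of the domain must be examined, but a function of bounded norm needs fine resolution in only a few of them. Our clients share a coarse model and divide the work of checking it at random. They refine it only where a check fails.

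## 2 Related Works

In the centralized setting, Valko et al. (2013) obtained regret of order $\sqrt{T\gamma_T}$ with the layered elimination of Auer (2002). Scarlett et al. (2017) proved the matching lower bound for Matérn kernels. Domain partitions and local polynomials were used by Janz et al. (2020) and Liu et al. (2021). We use all of these ideas. Our refinement rule follows the adaptive approximation of Birman and Solomyak (1967). Our stages may abstain or err, as in Sayedi et al. (2010), and our random checks at several intensities resemble the change detection of Auer et al. (2019).

Distributed linear bandits were studied by Wang et al. (2020), by Amani et al. (2023) for stochastic contexts, and by Fan et al. (2023) for finite adversarial arm sets. The closest works are Li et al. (2022) and its asynchronous version (Li et al., 2023), which has the same guarantees. Pavlovic et al. (2024) attain optimal kernel regret with $\tilde O(\gamma_{NT})$ scalars per client, using shared randomness and one fixed arm set. Their setting is a special case of oblivious candidate sets, so for Matérn kernels we also reduce their cost. Our synchronization trigger is a distributed counter in the style of Cormode et al. (2008).

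Our first lower bound uses the symmetrization of Phillips et al. (2012). Set disjointness was applied to collaborative best-arm identification by Karpov and Zhang (2023). Our second lower bound embeds the hide-and-seek problem of Shamir (2014), and follows the likelihood-ratio arguments of Braverman et al. (2016) and Han et al. (2018).

## 3 Preliminaries

We state the problem and then analyze a simple algorithm in which all estimates are shared. Its components are reused in Section 4.

### 3.1 Distributed Kernelized Contextual Bandit Problem

There are $N$ clients and a server. The clients act in round-robin order for $n=NT\ge2$ steps. At step $t$, client $i_t$ sees a nonempty compact set $\mathcal A_t\subseteq[0,1]^d$, plays $x_t\in\mathcal A_t$, and observes $y_t=f(x_t)+\eta_t(x_t)$. The random functions $\eta_t$ are independent, and each $\eta_t(x)$ is centered and 1-sub-Gaussian.

The candidate sets are *oblivious* if they are fixed, together with $f$, before play. They are otherwise arbitrary and are not known in advance. They are *adaptive* if they may depend on the history.

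**Kernelized Reward Function.** Unless stated otherwise, $k$ is the Matérn kernel of smoothness $\nu>0$, with $k(x,x)=1$. We assume $\|f\|_k\le1$, so $|f|\le1$. Constants may depend on $d$, $\nu$ and the length scale.

**Regret and Communication Cost.** The regret is $R=\sum_t(\max_{\mathcal A_t}f-f(x_t))$. Before play and after each step there are up to $n^2$ message rounds, of which our algorithms need four. In each round, any client may write to the server and the server may write to any client. Silence is free. The cost $C$ is the total number of bits sent, so a broadcast is charged $N$ times.

For confidence $\delta$, let $\iota=c\ln(n/\delta)$ with a large constant $c$. The notation $\tilde O$ hides powers of $\iota$. "With high probability" means outside an event of probability $n^{O(1)}e^{-\iota}$. We choose $c$ so that these events have total probability at most $\delta$.

### 3.2 Distributed Kernel Elimination

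**Communication Protocol.** A *learner* has a region $Q$, a feature map $\psi:Q\to\mathbb R^p$ with $\|\psi\|\le1$, a norm bound $S\ge1$, a team $\mathcal C\subseteq[N]$ and a tolerance $\zeta\in[1/n,1]$. Rewards are clipped to $\pm(1+\sqrt{2\iota})$. Features and rewards are then rounded toward zero to multiples of $1/\lceil npS\rceil$, which gives $\bar\psi$ and $\bar y$.

The team shares a state $(V,v)$, initially $(I,0)$. The *estimate* at $x$ is $\bar\psi(x)^\top V^{-1}v$. The arm $x$ is *resolved* if $\|\bar\psi(x)\|_{V^{-1}}\le\zeta$.

A member $i$ *feeds* the learner by playing an unresolved arm. It adds $(\bar\psi\bar\psi^\top,\bar\psi\bar y)$ to a buffer and adds $\|\bar\psi\|^2_{V^{-1}}$ to a counter $\sigma_i$. It reports $\lfloor|\mathcal C|\sigma_i\rfloor$ whenever this integer changes. Once the latest reports sum to at least $|\mathcal C|$, the server adds all buffers to the state and sends the new state to the team. Buffers and counters are then reset. A *private* learner has a team of one and runs without communication.

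Define
$$B=1+p\log_2(1+n),\qquad r=3B/\zeta^2,\qquad G=2+S+6\sqrt B+\sqrt{B+2\iota}.$$

**Lemma 1 (Learner).** *A learner passes through at most $B$ states, all in a fixed set of size $\exp(\tilde O(p^2))$. It is fed at most $r$ times and uses $\tilde O(|\mathcal C|p^3)$ bits. Suppose $\sup_Q|f-\theta^\top\psi|\le\zeta$ for some $\|\theta\|\le S$. Then with high probability, at all times, its estimates at resolved arms are within $G\zeta$ of $f$.*

**Arm Selection.** Given $\epsilon\in[1/n,1]$, we keep one *stage* for each $\zeta\in\{1,\frac12,\frac14,\dots\}$ with $\zeta\ge\epsilon$. Stages share no data or randomness. When called on a set $\mathcal B$, a stage either plays an arm of $\mathcal B$ or returns a function $\hat f$ on $\mathcal B$ with finitely many values. All unspecified choices follow a fixed rule.

> **Algorithm 1 (step $t$).** Set $\mathcal B=\mathcal A_t$. For each stage, in decreasing order of $\zeta$:
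> 1. Call the stage on $\mathcal B$. If it plays an arm, end the step.
> 2. Otherwise replace $\mathcal B$ by $\{x\in\mathcal B:\hat f(x)\ge\max_{\mathcal B}\hat f-6G\zeta\}$.
>
> If no stage plays, play any arm of $\mathcal B$.

A stage *errs at $x$* if it returns $\hat f$ and $|\hat f(x)-f(x)|>3G\zeta$. Let $W_\zeta$ be the number of steps at which stage $\zeta$ plays or errs.

**Lemma 2 (Regret Decomposition).** $R\le24G\big(n\epsilon+\sum_\zeta\zeta W_\zeta\big)$.

The *cells* of level $j$ are the $M_j=2^{jd}$ dyadic cubes that partition $[0,1]^d$. For a cell $Q$, let $\psi_Q$ list the $p=O(1)$ monomials of degree less than $\nu+d/2$, divided by $\sqrt p$, in coordinates that rescale $Q$ to the unit cube. Put $e_Q=\min_\theta\sup_Q|f-\theta^\top\psi_Q|$.

**Lemma 3 (Local Approximation).** *There are constants $A,S\ge1$ such that $\sum_{Q\text{ of level }j}e_Q^2\le AM_j^{-a}$ for all $j$, and every minimizer has $\|\theta\|\le S$. Moreover, $e_{Q'}\le e_Q$ if $Q'\subseteq Q$.*

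The simplest stage uses a fixed partition and one learner per cell, with team $[N]$. It feeds a learner if $\mathcal B$ contains an unresolved arm, and otherwise returns the estimates. We call the resulting algorithm DisKernelElim.

**Proposition 4 (Regret and Communication Cost of DisKernelElim).** *With suitable parameters, each of the following holds with probability at least $1-\delta$, even for adaptive sets.*

*(a) For the Matérn kernel, $R=\tilde O(\sqrt{ng})$ and $C=\tilde O(Ng)$.*

*(b) For any kernel with $k(x,x)\le1$, $R=\tilde O(\gamma\sqrt n)$ and $C=\tilde O(N\gamma^3)$, with $\tilde O(\gamma)$ synchronizations. Here $\gamma=\max\{1,\gamma_n\}$ and $\gamma_n=\sup_{x_1,\dots,x_n}\frac12\ln\det(I+[k(x_s,x_t)]_{s,t})$.*

**Remark.** Part (b) is a by-product. It shows that, for any kernel, these components recover the bound of Li et al. (2022) up to logarithms, with one factor of $N$ removed. Part (a) sends the estimate of every fine cell to every client. The next section avoids that.

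## 4 Audited Distributed Kernel Elimination

### 4.1 Algorithm

Given $b\ge1$, put $\epsilon=\epsilon_b$ and $D=\max\{b,T\epsilon^2\}$. Let $J$ be the least level with $AM_J^{-a}\le\epsilon^2$. Let $j_0$ be the least level with $M_{j_0}\ge D$, or $J$ if that is smaller.

**Arm Selection.** Audit-DisKernelElim runs Algorithm 1 with the following stages. Each stage keeps a partition $\mathcal P$ known to all clients, initially the cells of level $j_0$. Cells of $\mathcal P$ have learners called *predictors*. Every cell of level $j\in(j_0,J]$ also has separate learners called *auditors*, which exist from the start. Only some auditors are *on duty* at a given step.

> **Algorithm 2 (stage $\zeta$, called on $\mathcal B$).**
> 1. Mark each $P\in\mathcal P$ for which the following holds: for some on-duty auditor on a cell $Q\subsetneq P$, some $x\in\mathcal B\cap Q$ is resolved by both that auditor and the predictor of $P$, and their estimates at $x$ differ by more than $2G\zeta$.
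> 2. Go through the predictors and the on-duty auditors in a fixed order. Feed the first one that has an unresolved arm of $\mathcal B$ in its cell. If there is none, return the predictors' estimates.
> 3. After the step, broadcast the marked cells. Replace each by its $2^d$ children, with fresh predictors.

**Communication Protocol.** There are two modes.

*Pooled mode* is used if $b>T\epsilon^2$. Predictors have team $[N]$. Each cell of level $j\in(j_0,J]$ has one auditor. Before play, each client joins its team independently with probability $b/M_j$ and informs the server. An auditor is on duty whenever one of its members acts. In line 2, **auditors precede predictors**.

*Local mode* is used if $b\le T\epsilon^2$. Each client has its own private predictors and auditors, so only marked cells are communicated. Put
$$\Gamma=2J(1+\ln M_J)+\iota,\qquad\rho=\epsilon/\zeta,\qquad w=\rho/(2\Gamma).$$
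For each cell $Q$ of level $j\in(j_0,J]$, client $i$ draws a weight $Z_{i,Q}=\min\{1,1/(M_jU_{i,Q})\}$, where the $U_{i,Q}$ are independent and uniform on $(0,1)$. Independently for each of its steps, it puts at most one auditor on duty, choosing that of $Q$ with probability $wZ_{i,Q}$. If $\sum_QZ_{i,Q}>2\Gamma$, it never audits. In line 2, **predictors precede auditors**.

The weights are heavy-tailed because a defect may be offered often to a few clients, or rarely to many.

### 4.2 Theoretical Analysis

Fix a stage. Call a cell *rough* if $e_Q>\zeta$. A *witness* is a cell of level in $(j_0,J]$ that is not rough but has a rough parent. Every error will turn out to lie in a witness. The main step is to bound the number of errors in each one.

**Lemma 5 (Errors in a Witness).** *For oblivious sets, the following holds with high probability for every stage and every witness $L$, of level $j$ say.*

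*(a) In pooled mode, $\tilde O((T+r)M_j/b)$ steps have an error in $L$.*

*(b) In local mode, $\tilde O(T+(N+M_j)r/\rho)$ steps have an error in $L$ and no auditor on duty.*

**Theorem 6 (Regret and Communication Cost of Audit-DisKernelElim).** *For all $N$, $T$, $b\ge1$ and all oblivious candidate sets, with probability at least $1-\delta$,*
$$R=\tilde O(NT\epsilon_b)\qquad\text{and}\qquad C=\tilde O(Nb).$$
*The algorithm uses no shared randomness.*

*Proof Sketch.* Two accurate learners cannot disagree, so only rough cells are split. By Lemma 3 there are $\tilde O(u)$ of them from level $j_0$ on. In pooled mode, the auditors' teams have total size $\tilde O(Nb)$. These two facts bound $C$. Lemma 3 also shows that level $j$ has $O(\zeta^{-2}M_j^{-a})$ witnesses. Multiplying by the bounds of Lemma 5 gives $W_\zeta=\tilde O(n\epsilon/\zeta)$, and Lemma 2 bounds $R$. Appendix C has the full proof.

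Let $R^\star(N,T,b)$ be the minimax expected regret over oblivious instances, among algorithms with $\mathbb EC\le Nb$ on every instance. Put $\Lambda=\log_2(2n)$.

**Theorem 7 (Lower Bound).** *For all $N$, $T$ and $b\ge1$,*
$$R^\star(N,T,b)=\Omega\big(NT\epsilon_b\,\Lambda^{-(1+a)/2}\big).$$
*This holds with Gaussian noise, with shared randomness allowed, and with each client's candidate set constant in time.*

**Corollary 8 (The Trade-off).** *We have $R^\star(N,T,b)=\tilde\Theta(NT\epsilon_b)$. Regret $\tilde O(\sqrt{ng})$ is attained with $\tilde O(Nb^\star)$ bits, where*
$$b^\star=\begin{cases}\min\{N^a,\ g^{a/(1+a)}\},&\nu\le d/2,\\ \max\{gN^{-1/a},\ g^{a/(1+a)}\},&\nu>d/2.\end{cases}$$
*Conversely, for each $\alpha>0$ there is $\alpha'>0$ such that $N\ge n^\alpha$ and $1\le b\le b^\star n^{-\alpha}$ imply $R^\star=\Omega(n^{\alpha'}\sqrt{ng})$.*

Obliviousness cannot be dropped from Theorem 6.

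**Theorem 9 (Adaptive Candidate Sets).** *Let $1\le b\le g\le T$. Any algorithm with $\mathbb EC\le Nb$ on all adaptive instances has, on one of them,*
$$\mathbb ER=\tilde\Omega\Big(\sqrt{ng}\cdot\min\big\{N^{1/(1+a)},\ (g/b)^{1/(2+a)}\big\}^{a/2}\Big).$$

So when $g\le T$, Proposition 4(a) is tight in the same sense as Corollary 8.

**Remark.** At $\nu=d/2$, the theorem of Li et al. (2022) gives a linear regret bound with about $N^2n^{3/2}$ scalars. Corollary 8 gives regret $\tilde O(n^{3/4})$ with $\tilde O(N\min\{N,n^{1/4}\})$ bits. Theorem 6 uses the kernel only through Lemma 3 and $|f|\le1$. It therefore holds for every kernel with $k(x,x)\le1$ whose RKHS embeds continuously in the Sobolev space $H^{\nu+d/2}$.

## 5 Conclusion

We determined the regret–communication trade-off of distributed Matérn contextual bandits with oblivious candidate sets, up to logarithms. We also showed that adaptive sets make optimal regret polynomially more expensive. The logarithmic factors and the dependence of the constants on $d$ are not optimized, and our lower bounds concern Matérn kernels only. For adaptive sets we identified the cost of optimal regret when $g\le T$, but not the whole curve.

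## Appendix A. Technical Lemmas

We use four known results.

**(T1) Self-normalized bound** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $\psi_t$ be predictable, let $\eta_t$ be conditionally 1-sub-Gaussian, and put $V_t=I+\sum_{s\le t}\psi_s\psi_s^\top$. With probability at least $1-e^{-\iota}$, we have $\|\sum_{s\le t}\psi_s\eta_s\|^2_{V_t^{-1}}\le\ln\det V_t+2\iota$ for all $t$.

**(T2) Tail bounds.** If $X$ is a sum of independent $[0,1]$-valued variables, then $\Pr(X>2\mathbb EX+\iota)\le e^{-\iota}$ and $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$. If $X$ is binomial, then $\Pr(X\ge\lfloor\mathbb EX\rfloor)\ge1/2$ (Kaas and Buhrman, 1980).

**(T3) Unique disjointness** (Razborov, 1992). There is $c_0>0$ such that, for all large $K$, the following holds. Two players hold $X,Y\subseteq[K]$ with $|X\cap Y|\le1$. Any public-coin protocol that decides whether the sets meet, with error at most $1/3$ on every such input, uses at least $c_0K$ bits in the worst case.

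**(T4) Sobolev spaces.** Let $s=\nu+d/2$. The Matérn RKHS norm on the cube is equivalent to the $H^s$ norm (Kanagawa et al., 2018). By the Bramble–Hilbert lemma (Dupont and Scott, 1980, including fractional $s$) and Sobolev embedding, each $f\in H^s([0,1]^d)$ is uniformly within $O(|f|_s)$ of a polynomial of degree less than $s$. Here $|\cdot|_s$ is the Sobolev–Slobodeckij seminorm.

**Proof of Lemma 3.** Rescaling (T4) to a cell of level $j$ gives $e_Q^2=O(2^{-2\nu j}|f|_{s,Q}^2)$. The squared seminorm is an integral of a nonnegative function over $Q$, or over $Q\times Q$. Its sum over disjoint cells is therefore at most $|f|_s^2=O(1)$. Since $2^{-2\nu j}=M_j^{-a}$, the first claim follows.

A minimizing polynomial is bounded by 2 on $Q$, so its coefficients are bounded by equivalence of norms in finite dimension. Restricting it to $Q'$ gives $e_{Q'}\le e_Q$. ∎

**Lemma 10 (Bumps).** *There is $c_1\in(0,1]$ with the following property. For each $M$ there are $M$ points, identified with $[M]$, such that whenever $I\subseteq[M]$ and $\epsilon^2|I|M^a\le c_1$, some $f$ with $\|f\|_k\le1$ equals $\epsilon$ on $I$ and $0$ on $[M]\setminus I$.*

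*Proof.* Take $M$ centers of a grid of cubes of side $h=1/\lceil M^{1/d}\rceil$. Fix a smooth $\varphi$ supported in $(-\frac12,\frac12)^d$ with $\varphi(0)=1$. Put $f(x)=\epsilon\sum_{z\in I}\varphi((x-z)/h)$. The supports are disjoint, so $\|f\|_{H^q}^2=O(\epsilon^2|I|h^{d-2q})$ for $q=0$ and $q=\lceil s\rceil$. Interpolation gives $\|f\|^2_{H^s}=O(\epsilon^2|I|M^a)$. Apply (T4). ∎

## Appendix B. Analysis of DisKernelElim

### B.1 Proof of Lemma 1

At a synchronization, $\sum_i\sigma_i\ge1$. Since $\det(I+\Sigma)\ge1+\operatorname{tr}\Sigma$ for $\Sigma\succeq0$, the determinant of $V$ at least doubles. It never exceeds $(1+n)^p$, so there are at most $B$ states.

While the reports sum to less than $|\mathcal C|$, we have $\sum_i\sigma_i<2$. One feed adds more than $\zeta^2$ and at most 1 to this sum. Each state therefore receives at most $3/\zeta^2$ feeds, for a total of at most $r$.

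Each state also receives at most $|\mathcal C|$ reports. Because of rounding, a state or buffer is described exactly by $\tilde O(p^2)$ bits. This gives the count of possible states and the communication bound.

With high probability no reward is clipped. Then each fed observation satisfies $\bar y_t=\theta^\top\bar\psi_t+\xi_t+\eta_t$ with $|\xi_t|\le3\zeta$. A state contains exactly the observations fed up to some step. So (T1) applies, with feature zero at all other steps, and gives
$$\|V^{-1}v-\theta\|_V\le\|\theta\|+\Big\|\sum\bar\psi_t\xi_t\Big\|_{V^{-1}}+\Big\|\sum\bar\psi_t\eta_t\Big\|_{V^{-1}}\le S+3\zeta\sqrt r+\sqrt{B+2\iota}.$$
Here we used $\|\sum\bar\psi_t\xi_t\|^2_{V^{-1}}\le\sum\xi_t^2$. The right side is at most $G-2$. At a resolved arm, the error is thus at most $(G-2)\zeta+|\theta^\top\bar\psi-f|\le G\zeta$. ∎

### B.2 Proof of Lemma 2

Suppose $\mathcal B$ contains an optimal arm and stage $\zeta$ returns without error. Then that arm survives, and every survivor has gap at most $12G\zeta$.

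If $\zeta<1$ is the first stage to play or err, the played arm survived stage $2\zeta$, so its gap is at most $24G\zeta$. For $\zeta=1$ the same bound is trivial. If no stage plays or errs, the gap is at most $24G\epsilon$, because the last tolerance is below $2\epsilon$. Sum over steps. ∎

### B.3 Proof of Proposition 4

(a) Take $\epsilon^2=g^{-a}=g/n$. Use the cells of the least level $J$ with $AM_J^{-a}\le\epsilon^2$, so $M_J=O(g)$. By Lemmas 1 and 3, with high probability no stage errs. Also $W_\zeta\le M_Jr$ and $C=\tilde O(NM_J)$. Lemma 2 gives $R=\tilde O(n\epsilon+g/\epsilon)=\tilde O(\sqrt{ng})$.

(b) Let $\phi$ be the kernel feature map. Write $\Sigma_t=\sum_{s\le t}\phi(z_s)\phi(z_s)^\top$ and $\sigma_t^2(x)=\phi(x)^\top(I+\Sigma_t)^{-1}\phi(x)$. Choose $z_1,\dots,z_n$ offline with $\sigma^2_{t-1}(z_t)\ge\frac12\sup\sigma_{t-1}^2$. Then
$$\tfrac n2\sup\sigma_n^2\le\sum_t\sigma_{t-1}^2(z_t)\le2\ln\det(I+\Sigma_n)\le4\gamma.$$
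Let $\psi$ be the projection of $\phi$ onto the eigenvectors of $\Sigma_n$ with eigenvalue at least 1. There are $p\le2\gamma/\ln2$ of them, and $\|\phi-\psi\|^2\le2\sigma_n^2\le16\gamma/n$.

Put $\epsilon=4\sqrt{\gamma/n}$. If $\epsilon>1$, the regret claim holds for any play. Otherwise use a single region, the features $\psi$ and $S=1$. Then $B=\tilde O(\gamma)$ and $G=\tilde O(\sqrt\gamma)$. Lemma 1 gives the communication claims, and Lemma 2 gives $R=O(G(n\epsilon+B/\epsilon))=\tilde O(\gamma\sqrt n)$. ∎

## Appendix C. Proof of Theorem 6

Put $\mu_j=\epsilon^{-2}M_j^{-a}$. Equation (1) gives $n^{-1/2}\le\epsilon\le1$, together with
$$\epsilon^{-2/a}\le n\epsilon^2\le ND,\qquad\epsilon^{-2}D^{-a}\le u.$$
The definitions of $J$ and $j_0$ then give
$$M_J=O(\epsilon^{-2/a})=O(n\epsilon^2),\qquad M_{j_0}=O(D).\tag{2}$$
If $j_0=J$, there are no auditors, witnesses or splits. Otherwise $M_{j_0}\ge D$, and for $j_0\le j\le J$,
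$$\mu_j\le u,\qquad\mu_jM_j=O(ND).\tag{3}$$
To check the second bound, write $\mu_jM_j=\epsilon^{-2}M_j^{1-a}$. If $a\ge1$, this is at most $\epsilon^{-2}D^{1-a}\le uD$. If $a<1$, it is at most $\epsilon^{-2}M_J^{1-a}=O(\epsilon^{-2/a})$.

Let $\mathcal G$ be the event that, in every stage, all learners on cells that are not rough satisfy the accuracy claim of Lemma 1. It holds with high probability. On $\mathcal G$ we have two facts.

- **Only rough cells are split.** If $P$ is not rough, neither is any $Q\subset P$. The two estimates in line 1 then differ by at most $2G\zeta$.
- **Every error lies in a witness.** If a resolved estimate of the predictor of $P$ is off by more than $3G\zeta$ at $x$, then $P$ is rough. No cell of level $J$ is rough, so $x$ lies in a witness $L\subsetneq P$.

In both modes write $\rho=\epsilon/\zeta\le1$. By Lemma 3, level $j$ has at most $A\rho^2\mu_j$ rough cells. Hence it has $O(\rho^2\mu_j)$ witnesses. By (3), on $\mathcal G$ each stage makes $\tilde O(u)$ splits.

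### C.1 Proof of Lemma 5

Fix a stage and a witness $L$. Condition on all noise functions and on the randomness of earlier stages. This determines the steps at which the stage is called and its inputs $\mathcal B_t$, because the candidate sets are oblivious and no stage affects an earlier one. The probability bounds below are conditional. We intersect the resulting events with $\mathcal G$ only afterwards.

**Pooled mode.** Let $F$ be the set of steps at which the stage is called and no auditor preceding that of $L$ is fed. Auditors come first in line 2, and their feeding does not depend on $\mathcal P$. So $F$ is determined by the teams of the preceding auditors. Condition on those teams. The team $\mathcal C_L$ still contains each client independently with probability $q=b/M_j$.

Take a cell $P\supsetneq L$, a possible state $h$ of a learner on $P$, and an interval $I$ of steps. Let $\mathcal E(P,h,I)$ be the set of $t\in F\cap I$ such that some $x\in\mathcal B_t\cap L$ is resolved under $h$, with an estimate off by more than $3G\zeta$. This set is deterministic.

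Let $X(P,h,I)$ count its steps with $i_t\in\mathcal C_L$. This is a sum over clients of independent variables in $[0,T]$, with mean $q|\mathcal E(P,h,I)|$. By Lemma 1 there are $\exp(\tilde O(1))$ triples $(P,h,I)$. By (T2) and a union bound, with high probability all of them satisfy
$$q\,|\mathcal E(P,h,I)|\le2X(P,h,I)+\tilde O(T).\tag{4}$$

Now let $I$ be the actual interval of steps that begin with $P\in\mathcal P$ and with its predictor in state $h$. Consider a step counted by $X(P,h,I)$, with its arm $x$.

- If $x$ is unresolved for the auditor of $L$, that auditor is fed, because $t\in F$. This happens at most $r$ times.
- Otherwise, on $\mathcal G$, the two estimates at $x$ differ by more than $2G\zeta$. Then $P$ is split and $I$ ends.

Hence $X(P,h,I)\le r+1$. At most $JB$ pairs $(P,h)$ with $P\supsetneq L$ occur in the run. Every step with an error in $L$ belongs to one of the corresponding sets. Now (4) proves (a).

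**Local mode.** We have $\mathbb EZ_{i,Q}=(1+\ln M_{j'})/M_{j'}$ for $Q$ of level $j'$. By (T2), with high probability $\sum_QZ_{i,Q}\le\Gamma$ for all $i$.

Draw the duty schedule for all steps in advance. Condition on the weights of the cells other than $L$, and assume that they sum to at most $\Gamma$ for each client. Then no client's total exceeds $2\Gamma$, whatever $Z_{i,L}$ is. Condition also on which steps are assigned to which cells other than $L$. Call the remaining steps *free*.

The law of this partial schedule does not involve the weights $Z_{i,L}$. So these weights remain independent, with their original law. Given them, each free step of client $i$ is assigned to $L$ independently, with probability at least $wZ_{i,L}$.

For each $\tau\subseteq[n]$ with $|\tau|\le J$, define a *shadow run* of the stage. In it, the auditors of $L$ are never on duty. Instead, at each step of $\tau$, the cell of $\mathcal P$ strictly containing $L$ is marked, if there is one. Our conditioning determines every shadow run. Let $\mathcal E_\tau$ be the set of free steps at which the shadow run errs in $L$.

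Put $r'=\lfloor r\rfloor+J+1$, and let $n_i\le T$ count the steps of client $i$ in $\mathcal E_\tau$. Say that $i$ *succeeds* if at least $r'$ of these steps are assigned to $L$. If $wn_i\ge r'$, then
$$\Pr(wZ_{i,L}n_i\ge r')=\min\Big\{1,\frac{wn_i}{M_jr'}\Big\}\ge\frac{n_i}{T+M_jr'/w}.$$
Given this event, $i$ succeeds with probability at least $1/2$, by (T2). Clients succeed independently. Those with $wn_i<r'$ account for at most $Nr'/w$ steps. So if
$$|\mathcal E_\tau|\ge Nr'/w+2(T+M_jr'/w)\big(\iota+J\ln(n+1)\big),\tag{5}$$
the probability that nobody succeeds is at most $e^{-\iota}(n+1)^{-J}$. There are at most $(n+1)^J$ sets $\tau$. Thus, with high probability, some client succeeds for every $\tau$ that satisfies (5).

Now let $\tau$ be the actual set of steps at which an auditor of $L$ causes a mark. Each such step splits a different ancestor of $L$, so $|\tau|\le J$. Predictors come first in line 2, and at most one auditor is on duty. An auditor of $L$ therefore never takes a feed from another learner of this stage. By induction on $t$, the real run and this shadow run have the same partition, the same predictors and the same auditors on other cells.

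On $\mathcal G$, each step of $\mathcal E_\tau$ assigned to $L$ either feeds the client's auditor of $L$ or belongs to $\tau$. Each client therefore has fewer than $r'$ such steps. Nobody succeeds, so (5) fails for this $\tau$. Every step with a real error in $L$ and no auditor on duty lies in $\mathcal E_\tau$. This proves (b). ∎

### C.2 Regret Analysis

We show that $W_\zeta=\tilde O(\rho n)$ in every stage. Note that $r\epsilon^2=\tilde O(\rho^2)$.

**Pooled mode** ($D=b$). There are $O(M_J)$ learners. By (2), they are fed $O(M_Jr)=\tilde O(\rho^2n)$ times. By Lemma 5(a), the number of steps with an error in a witness of level $j$ is
$$\tilde O\big(\rho^2\mu_j(T+r)M_j/b\big)=\tilde O(\rho^2NT+rM_J)=\tilde O(\rho^2n).$$
The first equality uses $\mu_jM_j=O(Nb)$ and $\mu_j\le b$, both from (3).

**Local mode** ($D=T\epsilon^2$). By (T2), with high probability at most $2\rho n+\iota$ steps have an auditor on duty. Each client creates $M_{j_0}+\tilde O(u)=\tilde O(D)$ predictors. So predictors are fed $\tilde O(NDr)=\tilde O(\rho^2n)$ times. By Lemma 5(b), the number of remaining steps with an error in a witness of level $j$ is
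$$\tilde O\big(\rho^2\mu_jT+\rho r(N\mu_j+M_j\mu_j)\big)=\tilde O(\rho^2NT+\rho rND)=\tilde O(\rho^2n).$$
Here we used $\mu_j\le u\le\min\{N,D\}$ and $\mu_jM_j=O(ND)$.

There are $O(\log n)$ levels and stages. Hence $\sum_\zeta\zeta W_\zeta=\tilde O(n\epsilon)$, and Lemma 2 gives $R=\tilde O(n\epsilon)$.

### C.3 Communication Cost Analysis

Each message carries an $O(\log n)$-bit header naming its stage, cell and type. A split costs $\tilde O(N)$ bits, so all splits cost $\tilde O(Nu)$. In local mode nothing else is sent.

In pooled mode, there are $M_{j_0}+\tilde O(u)=\tilde O(b)$ predictors per stage, each costing $\tilde O(N)$ bits by Lemma 1. By (T2), with high probability the auditors' teams have total size at most $2JNb+\iota$ per stage. Registering and running them costs $\tilde O(Nb)$ bits. ∎

### C.4 Proof of Corollary 8

There are $O(n)$ cells, so $C=\tilde O(Nn)$ on every run. Taking $\delta=1/n$ therefore gives the bounds of Theorem 6 in expectation.

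For $1\le b'\le b$ we have $\epsilon_{b'}\le(b/b')^{(1+a)/2}\epsilon_b$. So we can divide $b$ by a polylogarithmic factor to meet the budget exactly. If this takes $b$ below 1, each client instead runs the one-client algorithm alone. Its regret per step is $\tilde O(T^{-a/(2+2a)})=\tilde O(\epsilon_1)$. Together with Theorem 7, this proves $R^\star=\tilde\Theta(n\epsilon_b)$.

By (1),
$$g^a\epsilon_b^2=\max\Big\{1,\ \min\big\{(N^a/u)^{1/(1+a)},\ g^a/(ub^a)\big\}\Big\}.\tag{6}$$
The increasing function $ub^a$ of $b$ equals $g^a$ at $b_1=\max\{g^{a/(1+a)},gN^{-1/a}\}$. If $a\le1$, then (6) also equals 1 at $b=N^a$. In that case $\min\{N^a,b_1\}=b^\star$, because $N>g^{1/(1+a)}$ implies $gN^{-1/a}\le g^{a/(1+a)}$. So (6) equals 1 at $b=b^\star$ for every $a$.

Finally, let $b\le b^\star n^{-\alpha}$ and $N\ge n^\alpha$. Then $g^a/(ub^a)\ge n^{a\alpha}$. Also $N^a/u\ge n^\alpha$ if $a\le1$, and $N^a/u\ge n^{(a-1)\alpha}$ if $a>1$. Apply Theorem 7. ∎

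## Appendix D. Lower Bounds

Throughout, the noise is standard Gaussian and the arms are the points of Lemma 10.

### D.1 Proof of Theorem 7

**The centralized term.** This part is standard. Let $M=\lceil4g\rceil$ and $\epsilon^2=c_1M^{-a}$. Offer all arms, and give mean $\epsilon$ to one uniformly random arm. Under $f=0$, that arm is played $n/M$ times on average. By Pinsker's inequality, its expected fraction of plays under the true $f$ is at most $1/M+\sqrt{n\epsilon^2/(4M)}\le1/2$. So the expected regret is $\Omega(ng^{-a/2})$.

**The hard distribution.** Let $\bar\epsilon^2$ be the inner minimum in (1). It satisfies $\bar\epsilon^2u\max\{b,T\bar\epsilon^2\}^a\le1$. Fix $\kappa\in(0,\frac12)$ with binary entropy at most $c_0/4$. Choose large constants $C_1,C_2$ and then a small constant $c_2$. Put
$$\epsilon^2=c_2\Lambda^{-1-a}\bar\epsilon^2,\quad K=\lceil C_1b\Lambda\rceil,\quad m=\lceil C_2\max\{K,T\epsilon^2\}\rceil,\quad M=2K+m.$$

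Draw a uniform $K$-subset $U$ of $[M]$. Independently for each client $i$, draw $z_i$ uniformly from $U$. Its candidate set $\mathcal S_i$ consists of $z_i$ and a uniform $(m-1)$-subset of $[M]\setminus U$. Let $f$ equal $\epsilon$ on $\{z_1,\dots,z_N\}$ and $0$ on the other arms. Lemma 10 provides such an $f$, since
$$\epsilon^2\min\{N,K\}M^a=O\big(\Lambda^{1+a}\epsilon^2u\max\{b,T\epsilon^2\}^a\big)=O(c_2).$$
The only arm of $\mathcal S_i$ with positive mean is $z_i$.

**Isolating one client.** Suppose $\mathbb ER\le n\epsilon/400$ under this distribution. By averaging, some client $i$ has expected regret at most $T\epsilon/200$ and expected traffic at most $2b$ on its link.

Put $\ell=\min\{\lceil T/2\rceil,\lceil1/(100\epsilon^2)\rceil\}$. Call an arm *heavy* once client $i$ has played it $\ell$ times. There are at most $\max\{2,100T\epsilon^2\}$ heavy arms. If $z_i$ never becomes heavy, the client's regret is at least $T\epsilon/2$.

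Let $\mathcal H$ be the event that $z_i$ becomes heavy at a time when at most $200b$ bits have crossed the link. By Markov's inequality, $\Pr(\mathcal H)\ge0.98$.

Now replace the rewards of client $i$ by pure noise. This changes only its rewards at $z_i$, and $\mathcal H$ depends only on the first $\ell-1$ of those. The corresponding divergence is $(\ell-1)\epsilon^2/2\le1/200$. By Pinsker's inequality, $\Pr(\mathcal H)\ge0.93$ in this modified experiment.

**A protocol for disjointness.** Alice holds $X\subseteq[K]$ and Bob holds $Y\subseteq[K]$, with $|X\cap Y|\le1$. Using disjoint pools of $m$ and $K$ dummy elements, Alice pads her set to size $m$ and Bob pads his to size $K$. They apply a public uniform permutation of $[M]$, obtaining $\mathcal S_i$ and $U$.

Alice simulates client $i$ with pure noise. Bob draws the other clients' sets from $U$ and simulates those clients and the server. He can do so because their rewards do not depend on $z_i$. If $|X\cap Y|=1$, this is exactly the modified experiment.

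To simulate the link, each player announces the next message round in which they would send if they heard nothing. The messages of the earliest such round are delivered, and the process repeats. The players stop before the traffic would exceed $200b$ bits. There are $n^{O(1)}$ rounds, so this costs $O(b\Lambda)$ bits.

Alice then sends the set of elements of $X$ whose images are heavy, provided it has at most $\kappa K$ elements. This costs at most $c_0K/4+O(1)$ bits. Bob answers that the sets meet exactly when he receives an element of $Y$. He is never wrong on disjoint inputs.

Suppose $|X\cap Y|=1$. The simulation depends on the permutation only through $(\mathcal S_i,U)$. Given the simulation, the image of $X\setminus Y$ is therefore a uniform subset of $\mathcal S_i\setminus\{z_i\}$ of its size. For large $C_2$, its expected number of heavy elements is at most
$$K\max\{2,100T\epsilon^2\}/(m-1)\le\kappa K/20.$$
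Also $\kappa K\ge2$ for large $C_1$. By Markov's inequality, Alice's set has at most $\kappa K$ elements with probability at least $0.9$. Bob is thus correct with probability at least $0.83$.

The total cost is $O(b\Lambda)+c_0K/4$, which is less than $c_0K$ for large $C_1$. This contradicts (T3). Hence $\mathbb ER>n\epsilon/400$. ∎

### D.2 Proof of Theorem 9

Put $\bar M=\max\{T^{1/(1+a)},(nb)^{1/(2+a)}\}$, so that $\bar M\le g\le T$. For a large constant $C_3$, let
$$M=\lceil C_3\Lambda^{2/a}\bar M\rceil,\qquad\epsilon^2=c_1M^{-a},\qquad\ell=\lceil8T/M\rceil\le9T/\bar M.$$
The definition of $\bar M$ gives
$$\ell\epsilon^2(1+Nb/M)\le18\,C_3^{-a}\Lambda^{-2}.\tag{7}$$

Offer each client the arms of $[M]$ that it has played fewer than $\ell$ times. A client exhausts at most $M/8$ arms. Under $P_z$, arm $z$ has mean $\epsilon$ and the others have mean 0. Under $P_0$, all means are 0. Under $P_z$, a client that does not exhaust $z$ is always offered it and plays it at most $8T/M\le T/2$ times. Its regret is then at least $T\epsilon/2$.

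**Truncation.** Draw in advance the vector $X_{i,z}\in\mathbb R^\ell$ of rewards of client $i$ at arm $z$. In every law, condition each vector on its coordinate sum having absolute value at most
$$\beta=\ell\epsilon+\sqrt{2\ell\ln(200NM)}.$$
This preserves independence, changes probabilities by at most $0.01$, and at most doubles $\mathbb E_0C$.

Let $\lambda$ be the likelihood ratio of one conditioned vector with mean parameter $\epsilon$ against one with mean parameter 0. It has expectation 1 under $P_0$, and $\ln\lambda$ varies by at most $2\epsilon\beta$. By (7), for large $C_3$ we get $|\lambda-1|\le\sigma\le\frac12$, with $\sigma^2=O(\ell\epsilon^2\ln(200NM))$.

**Information in the transcript.** Let $\Pi$ consist of the algorithm's coins and all messages, with their rounds and links. Each message needs $O(\Lambda)$ bits of addressing, so $I(X;\Pi)=O(Nb\Lambda)$ under $P_0$. Put $v_{i,z}=\mathbb E_0[\lambda(X_{i,z})-1\mid\Pi]$. Pinsker's inequality and independence give
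$$\sum_{i,z}\mathbb E_0v_{i,z}^2\le2\sigma^2\sum_{i,z}I(X_{i,z};\Pi)\le2\sigma^2I(X;\Pi).$$

A client's candidate sets depend only on its own actions. So the reward tables consistent with a given $\Pi$ form a product set over clients. The tables $X_i=(X_{i,z})_z$ are therefore independent given $\Pi$. It follows that the likelihood ratio of $(\Pi,X_i)$ under $P_z$ against $P_0$ is
$$\lambda(X_{i,z})\prod_{i'\ne i}(1+v_{i',z}).$$

Each factor has mean 1 under $P_0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$. For the laws of $(\Pi,X_i)$ this gives
$$\frac1M\sum_z\mathrm{KL}(P_0\|P_z)\le\sigma^2\Big(1+\frac{2I(X;\Pi)}M\Big)\le\frac1{50},$$
where the last step uses (7) with $C_3$ large.

The pair $(\Pi,X_i)$ determines the actions of client $i$. By Pinsker's inequality, for uniform $z$ the client exhausts $z$ with probability at most $\frac18+0.1+0.01<\frac12$ under the original law $P_z$. Summing over clients, some $z$ has
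$$\mathbb E_zR\ge n\epsilon/4=\tilde\Omega(n\bar M^{-a/2}).$$
Since $ng^{-a/2}=\sqrt{ng}$ and $g/\bar M=\min\{N^{1/(1+a)},(g/b)^{1/(2+a)}\}$, this is the stated bound. ∎
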